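# Termination of Kohonen's Batch Map: A Dichotomy and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

The batch self-organizing map alternates nearest-unit assignment with neighborhood-weighted averaging. With a fixed neighborhood function it is commonly expected to stop after finitely many passes, as $k$-means does, but the existing proof requires a modified winner rule. We settle the question for the original rule and every symmetric neighborhood matrix with unit diagonal and off-diagonal entries in $(0,1)$. The algorithm terminates on all training sets if and only if the off-diagonal entries are all equal. For every other matrix we prove three statements. There are planar training sets with tie-free cycles of every sufficiently large even period. If the matrix is rational, deciding termination is PSPACE-complete, even though the number of units is fixed and may be three. There is also a planar training set on which, under random tie-breaking, the weights almost surely fail to converge from every initialization. These results cover Gaussian neighborhoods of every width on every chain or rectangular grid with at least three units. For Gaussian chains, cycles occur already with scalar inputs and perfectly ordered weights.

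## 1 Introduction

The self-organizing map (SOM) of Kohonen (1982) represents a data set by weight vectors attached to the units of a lattice. A standard way to train it is the batch map (Kohonen, 2013). Each pass assigns every training point to its nearest unit. It then replaces each weight by an average of the data, in which a point counts according to the lattice proximity of its winner. The method needs no step size, and it reduces to Lloyd's $k$-means algorithm when units do not interact.

Lloyd's algorithm terminates because its two steps decrease the same objective. This argument is unavailable for the batch map: averaging decreases a neighborhood-weighted distortion, but nearest-unit assignment can increase it. Finite termination with a fixed neighborhood is nevertheless reported in practice (Kohonen, 2014), and software adopts it as an explicit empirical premise (DBGSOM, Premise 1). The known termination theorem (Cheng, 1997) restores descent by changing the definition of the winner.

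In this paper, we determine when the unmodified algorithm terminates. Call the neighborhood *flat* if all pairs of distinct units interact equally, so that the network has no topology. Flat neighborhoods give termination by Lloyd's argument. Among positive neighborhoods that give the winner strictly the largest weight, we show that every other one admits cycles, already in the plane (Theorem 1).

The mechanism is an interaction between light training points near cell boundaries. When such a point changes winner, it moves the weights and thereby changes the preferences of the other points. To first order, these points form a threshold network. For a nonflat neighborhood, we find two boundary points such that the first excites the second while the second inhibits the first. A relaxation oscillator built from this pair gives the cycles.

The failure goes well beyond oscillation. The oscillator can serve as a clock for an arbitrary Boolean circuit, which makes termination PSPACE-complete for each fixed rational nonflat neighborhood (Theorem 2). Moreover, oscillators can be used to remove all nondegenerate fixed points of a suitable training set (Theorem 3). Restarts and better initializations therefore cannot give a general guarantee.

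### 1.1 Literature Review

**Batch self-organizing maps.** The closest earlier result is that of Cheng (1997). He extends the $k$-means argument of Selim and Ismail (1984) to the batch map with the winner rule of Heskes and Kappen (1993), which minimizes a neighborhood-weighted distance. Fort et al. (2002) compare the batch and online algorithms. We are not aware of an earlier classification of terminating neighborhoods for the nearest-unit rule, or of a complexity result for its termination problem.

**Energy functions and the online algorithm.** Erwin et al. (1992) show that the online algorithm has no potential for continuous inputs, and Rynkiewicz (2006) shows that its equilibria need not minimize the distortion. For finite data the distortion is only a local potential, with singularities at cell boundaries; see Cottrell et al. (1998, Section 6). These facts obstruct a descent proof without deciding termination. Benaïm et al. (1998) prove convergence of the online algorithm for ordered chains with scalar log-concave inputs.

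**Complexity of $k$-means.** Lloyd's algorithm can take superpolynomially and even exponentially many passes (Arthur and Vassilvitskii, 2006; Vattani, 2011). Computing its output is PSPACE-complete (Roughgarden and Wang, 2016). Those constructions use a growing number of centers, and their runs always terminate.

**Threshold networks.** Symmetric threshold networks with parallel updates have period at most two (Goles and Olivos, 1980). Orponen (1996) simulates space-bounded computation in a symmetric network by driving it with a heavily weighted clock. We use this idea in Section 6, with a periodic clock supplied by the neighborhood interaction.

## 2 The Batch Map and Its Neighborhood Matrix

We consider units $1,\dots,N$ and a neighborhood matrix $\Lambda$. The following assumption is in force throughout.

**Assumption 1.** The matrix $\Lambda$ is symmetric, $\Lambda_{ii}=1$, and $0<\Lambda_{ij}<1$ for $i\ne j$.

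We call $\Lambda$ *flat* if its off-diagonal entries are all equal. The Gaussian neighborhood on distinct lattice sites $g_1,\dots,g_N$ is $\Lambda_{ij}=q^{|g_i-g_j|^2}$ with $0<q<1$. It is flat only when all sites are mutually equidistant. Assumption 1 implies that no two rows of $\Lambda$ are proportional.

A *training set* is a finite family of points $x_a\in\mathbb R^d$ with masses $m_a>0$. Rational masses correspond, after scaling, to repeated points. An *assignment* $\alpha$ sends each point to a unit and determines
$$
c_i(\alpha)=\sum_a m_a\Lambda_{i\alpha(a)},\qquad
w_i(\alpha)=\frac1{c_i(\alpha)}\sum_a m_a\Lambda_{i\alpha(a)}x_a. \tag{2.1}
$$
Given a configuration $w=(w_1,\dots,w_N)$, the *batch map* chooses $\alpha(a)\in\arg\min_i|x_a-w_i|$ for every $a$ and returns $w(\alpha)$. Ties go to the lowest index unless stated otherwise. A run *terminates* if its weights are eventually constant. Since there are finitely many assignments, this is equivalent to convergence.

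A configuration is *strict* if every training point has a unique nearest unit, and a cycle is strict if all its configurations are. Strict fixed points and strict cycles do not depend on tie-breaking, and they persist under small changes of the points and masses.

**Proposition 2.1.** *If $\Lambda$ is flat, every run terminates, however ties are broken.*

*Proof.* This is the classical descent argument. Put
$$
\mathcal E(\alpha,w)=\sum_am_a\sum_i\Lambda_{i\alpha(a)}|x_a-w_i|^2 .
$$
If the off-diagonal entries equal $\lambda$, the inner sum is $\lambda\sum_i|x_a-w_i|^2+(1-\lambda)|x_a-w_{\alpha(a)}|^2$. Nearest-unit assignments therefore minimize $\mathcal E(\cdot,w)$, while $w(\alpha)$ is the unique minimizer of $\mathcal E(\alpha,\cdot)$. Hence $\min_\alpha\mathcal E(\alpha,w)$ strictly decreases whenever the weights change. This can happen only finitely often. ∎

## 3 Boundary Points and Threshold Networks

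In this section, we reduce the dynamics near a fixed point to a threshold network. We then show that every nonflat neighborhood produces interactions of opposite signs.

### 3.1 Realizing a Threshold Network

Fix a strict fixed point $w=w(\alpha)$ with pairwise distinct weights, and write $c_i=c_i(\alpha)$. A *boundary point of type* $(j,k)$ is a point of $\mathbb R^d$ whose nearest units are exactly $j$ and $k$. The order of the pair is part of the type. For boundary points $\xi,\xi'$ of types $(j,k)$ and $(j',k')$, define
$$
M(\xi,\xi')=\frac{\Lambda_{jj'}-\Lambda_{jk'}}{c_j}(\xi-w_j)\cdot(\xi'-w_j)
-\frac{\Lambda_{kj'}-\Lambda_{kk'}}{c_k}(\xi-w_k)\cdot(\xi'-w_k). \tag{3.1}
$$
This measures how transferring mass at $\xi'$ from $k'$ to $j'$ changes the preference of $\xi$ for $j$ over $k$. Assumption 1 gives $M(\xi,\xi)>0$.

Take finitely many boundary points $\xi_a$, not necessarily distinct, with types $(j_a,k_a)$, masses $m_a>0$ and thresholds $\theta_a\in\mathbb R$. For a vector $\sigma$ of bits $\sigma_a\in\{0,1\}$, define the *fields* and the network update by
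$$
f_a(\sigma)=\sum_bM(\xi_a,\xi_b)m_b\sigma_b-\theta_a,\qquad
\sigma_a^+=\mathbf 1\{f_a(\sigma)>0\}. \tag{3.2}
$$

**Lemma 1 (Realization).** *There are numbers $\ell_a$ with the following property. Add the points $x_a=\xi_a+\varepsilon\ell_a(w_{j_a}-w_{k_a})$ with masses $\varepsilon m_a$. Extend $\alpha$ by sending $x_a$ to $j_a$ if $\sigma_a=1$ and to $k_a$ otherwise, and let $w[\sigma]$ be the resulting weights. For small $\varepsilon>0$ and every $\sigma$, each old point keeps its unique nearest unit at $w[\sigma]$, every nearest unit of $x_a$ belongs to $\{j_a,k_a\}$, and*
$$
\tfrac12\big(|x_a-w_{k_a}[\sigma]|^2-|x_a-w_{j_a}[\sigma]|^2\big)=\varepsilon f_a(\sigma)+O(\varepsilon^2). \tag{3.3}
$$

*Proof.* Put $\lambda_{ib}=\Lambda_{ik_b}+\sigma_b(\Lambda_{ij_b}-\Lambda_{ik_b})$. By (2.1),
$$
w_i[\sigma]-w_i=\frac{\varepsilon\sum_bm_b\lambda_{ib}(x_b-w_i)}{c_i+\varepsilon\sum_bm_b\lambda_{ib}}
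=\frac{\varepsilon}{c_i}\sum_bm_b\lambda_{ib}(\xi_b-w_i)+O(\varepsilon^2). \tag{3.4}
$$
The claims about nearest units follow by continuity. With $(j,k)=(j_a,k_a)$, the left side of (3.3) equals
$$
\varepsilon\ell_a|w_j-w_k|^2+(\xi_a-w_j)\cdot(w_j[\sigma]-w_j)-(\xi_a-w_k)\cdot(w_k[\sigma]-w_k)+O(\varepsilon^2).
$$
After substituting (3.4), the first-order terms that involve $\sigma$ are $\varepsilon\sum_bM(\xi_a,\xi_b)m_b\sigma_b$. Choose $\ell_a$ so that the remaining first-order terms sum to $-\varepsilon\theta_a$. ∎

Consequently, if no field vanishes along a network orbit $(\sigma^t)$, then for small $\varepsilon$ the sequence $(w[\sigma^t])$ is a run of the batch map through strict configurations. The two sequences have the same eventual period, because $\sigma^t$ determines $w[\sigma^t]$, which in turn determines $\sigma^{t+1}$.

### 3.2 A Fixed Point on the Line

Call a strict fixed point *full* if every unit wins a training point. Its weights are then pairwise distinct.

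**Lemma 2.** *Some training set in $\mathbb R$ has a full strict fixed point.*

*Proof.* Choose $j\ne k$ minimizing $\Lambda_{jk}$. Assign the point $1$ to $j$ and the point $0$ to $k$, both with mass one. Then $w_i=\Lambda_{ij}/(\Lambda_{ij}+\Lambda_{ik})\in(0,1)$. For $i\ne j$ we have $\Lambda_{ij}/\Lambda_{ik}<1/\Lambda_{jk}$, so $w_j$ is the unique largest weight. Likewise, $w_k$ is the unique smallest. This is a strict fixed point.

Now suppose that some unit wins no point at a strict fixed point. Let $y$ be its weight and $G=\{i:w_i=y\}$. By strictness, no unit of $G$ wins a point. Choose $g\in G$ minimizing $c_g$, and take $r>0$ smaller than half of every nonzero gap between weights. Add the point $y+r$ with mass $\varepsilon$ and assign it to $g$. The new weight of $i\in G$ is
$$
y+r\,\frac{\varepsilon\Lambda_{ig}}{c_i+\varepsilon\Lambda_{ig}} .
$$
This is below $y+r$ and is uniquely largest for $i=g$. For small $\varepsilon$ we obtain a strict fixed point with one more winning unit. Induction completes the proof. ∎

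### 3.3 Interactions of Opposite Signs

Embed a scalar training set in $\mathbb R\times\mathbb R^D$. A pair of consecutive weights with midpoint $y$ then has boundary points $(y,z)$ at every *height* $z\in\mathbb R^D$. For two such ordered pairs, labeled $1$ and $2$, formula (3.1) becomes
$$
M\big((y_u,z),(y_v,z')\big)=A_{uv}+B_{uv}\,z\cdot z',\qquad u,v\in\{1,2\}, \tag{3.5}
$$
where $A_{uu}>0$ and $B_{uu}>0$.

**Lemma 3 (Asymmetry).** *Suppose that $\Lambda$ is not flat, and consider a full strict fixed point in $\mathbb R$. After an arbitrarily small change of the points and masses, there are two boundaries with*
$$
B_{12}\ne0\quad\text{and}\quad A_{12}B_{21}-A_{21}B_{12}\ne0. \tag{3.6}
$$

*Proof.* Let $p_j$ and $s_j$ be the total mass and first moment of the points assigned to $j$. Then $c_i=(\Lambda p)_i$ and $w_i=(\Lambda s)_i/c_i$. By fullness, small changes of the data move $(p,s)$ over an open subset of $\mathbb R^{2N}$. It suffices to find boundaries for which neither expression in (3.6) is the zero rational function of $(p,s)$. We use that the hyperplanes $\{c_i=0\}$ are pairwise distinct.

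*Case 1.* There are consecutive weights $w_k<w_j<w_l$ such that $\Lambda_{jk},\Lambda_{jl},\Lambda_{kl}$ are not all equal. By symmetry, assume $\Lambda_{jl}\ne\Lambda_{kl}$. Give boundaries 1 and 2 the types $(j,k)$ and $(j,l)$. With $h_1=w_j-w_k$ and $h_2=w_l-w_j$,
$$
B_{12}=\frac{1-\Lambda_{jl}}{c_j}-\frac{\Lambda_{jk}-\Lambda_{kl}}{c_k},\qquad
A_{12}=-\frac{1-\Lambda_{jl}}{4c_j}h_1h_2-\frac{\Lambda_{jk}-\Lambda_{kl}}{4c_k}h_1(2h_1+h_2). \tag{3.7}
$$
Exchanging $(k,h_1)$ with $(l,h_2)$ gives $B_{21}$ and $A_{21}$.

The numerator of $B_{12}$ is the nonzero linear form $(1-\Lambda_{jl})c_k-(\Lambda_{jk}-\Lambda_{kl})c_j$. It vanishes at $p=e_j-e_l$, where $c_l=\Lambda_{jl}-1\ne0$. It is therefore not a multiple of $c_l$, and $B_{12}$ does not vanish identically on $\{c_l=0\}$. Along this hyperplane, $h_2$ has a simple pole and $h_1$ has none. Thus $A_{21}B_{12}$ has a pole of order three, whereas $A_{12}B_{21}$ has a pole of order at most two. Their difference is nonzero.

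*Case 2.* Otherwise, $\Lambda$ takes a common value $\lambda$ on all pairs of distinct units at most two places apart on the line. Choose $j,k'$ with $\Lambda_{jk'}\ne\lambda$ and as few places apart as possible. Let $k$ be the unit next to $j$ in the direction of $k'$, and let $j'$ be the unit next to $k'$ in the direction of $j$. These four units are distinct, and $\Lambda_{jj'}=\Lambda_{kj'}=\Lambda_{kk'}=\lambda$. For the types $(j,k)$ and $(j',k')$,
$$
B_{12}=\frac{\lambda-\Lambda_{jk'}}{c_j},\qquad B_{21}=\frac{\lambda-\Lambda_{jk'}}{c_{k'}},
$$
$$
A_{12}B_{21}-A_{21}B_{12}=\tfrac12B_{12}B_{21}(w_{k'}-w_j)(w_k+w_{j'}-w_j-w_{k'}).
$$
The last two factors have poles along $\{c_j=0\}$, so neither is identically zero. ∎

Call an ordered pair of boundary points *frustrated* if $M(\xi,\xi')>0>M(\xi',\xi)$. By (3.6), the affine functions $A_{12}+B_{12}\tau$ and $A_{21}+B_{21}\tau$ are linearly independent, so they have opposite signs on an interval. Reversing the type of boundary 1 changes both signs. We may therefore fix a rational $\tau$ with
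$$
\beta_+:=A_{12}+B_{12}\tau>0,\qquad \beta_-:=-(A_{21}+B_{21}\tau)>0. \tag{3.8}
$$
The pair $(y_1,z),(y_2,z')$ is frustrated whenever $z\cdot z'=\tau$.

## 4 Cycles of the Batch Map

**Theorem 1 (Termination dichotomy).** *Suppose Assumption 1 holds and $d\ge2$. The batch map terminates for every training set in $\mathbb R^d$ and every initialization if and only if $\Lambda$ is flat. If $\Lambda$ is not flat, then for every sufficiently large even $T$, some training set with integer masses has a strict cycle of period $T$ in which every unit always wins a point.*

*Remark 1.* Strictness rules out an explanation by ties or exact numerical coincidences. The cycle is reached from an open set of initializations. If each training point is replaced by a uniform distribution on a sufficiently small ball, the law of large numbers shows that the same cycle of assignments occurs on an i.i.d. sample with probability tending to one. The theorem makes no claim about how often cycles arise on other data.

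*Proof.* The flat case is Proposition 2.1. For a nonflat matrix it suffices to work in the plane.

We first build an oscillator from any frustrated pair $(\xi,\xi')$. Place a *relay* bit $r=\sigma_0$ at $\xi$, with mass $2M(\xi',\xi')/|M(\xi',\xi)|$. Place $K$ *counter* bits $\sigma_1,\dots,\sigma_K$ at $\xi'$, each with mass one. Put
$$
\nu=\sum_{b=1}^K\sigma_b,\qquad H=\frac{2M(\xi,\xi)M(\xi',\xi')}{|M(\xi,\xi')M(\xi',\xi)|}.
$$
With suitable thresholds, the fields are
$$
f_0=M(\xi,\xi')\big(\nu+Hr-K+\tfrac12\big),\qquad
f_b=M(\xi',\xi')\big(\nu-2r-b+\tfrac32\big). \tag{4.1}
$$
Hence the next count is $\min(\nu+1,K)$ if $r=0$, and $\max(\nu-1,0)$ if $r=1$.

Now use Lemmas 2 and 3, and take $\xi=(y_1,\rho)$ and $\xi'=(y_2,\tau/\rho)$. Then
$$
H=\frac{2(A_{11}+B_{11}\rho^2)(A_{22}+B_{22}\tau^2/\rho^2)}{\beta_+\beta_-}
$$
is continuous in $\rho>0$ and tends to infinity with $\rho$. For every large $K$ we can thus arrange $H=K-1$. The relay then switches on exactly when $\nu=K$ and off exactly when $\nu=0$. The pair $(\nu,r)$ follows
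$$
(0,0),(1,0),\dots,(K,0),(K,1),(K-1,1),\dots,(0,1), \tag{4.2}
$$
and repeats with period $2K+2$. No field vanishes, so Lemma 1 gives a strict cycle. A small perturbation makes the masses rational, and scaling makes them integers. ∎

For the Gaussian chain, a second mechanism gives cycles with scalar inputs. Two points change winner simultaneously, and each move undoes the reason for the other.

**Proposition 4.1 (Ordered scalar cycles).** *Let $N\ge3$, $0<q<1$ and $\Lambda_{ij}=q^{(i-j)^2}$. Some training set supported on four real numbers has a strict cycle of period two, along which $w_1<\dots<w_N$.*

*Proof.* Assign the point $0$ with mass one to unit 1, and the point $1$ with mass $p$ to unit $N$. The weights $w_i=p\Lambda_{iN}/(\Lambda_{i1}+p\Lambda_{iN})$ strictly increase with $i$, so they form a strict fixed point.

Use (3.7) with $(k,j,l)=(1,2,3)$. As $p\to0$, we have $c_i\to q^{(i-1)^2}$ and $h_2/h_1\to q^{-2(N-1)}\ge q^{-4}$. For small $p$ it follows that $c_1>c_2>c_3$, and therefore
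$$
A_{11}\le\frac{(1-q)h_1^2}{2c_2},\quad A_{22}\le\frac{(1-q)h_2^2}{2c_3},\quad
-A_{12}\ge\frac{(1-q)h_1h_2}{4c_2},\quad -A_{21}\ge\frac{(q-q^4)h_2^2}{2c_3}.
$$
Consequently, for small $p$,
$$
\frac{A_{12}A_{21}}{A_{11}A_{22}}\ge\frac{q+q^2+q^3}{2}\cdot\frac{h_2}{h_1}>1 .
$$
We can thus choose masses $m_1,m_2$ at the two midpoints so that $\theta_u:=(A_{u1}m_1+A_{u2}m_2)/2$ is negative for $u=1,2$. With these thresholds, the fields equal $-\theta_u$ at $\sigma=(0,0)$ and $\theta_u$ at $\sigma=(1,1)$. The network alternates between these states. Lemma 1 gives the cycle, and a small $\varepsilon$ preserves the order. ∎

*Remark 2.* Neighborhoods with off-diagonal entries equal to $0$ or $1$ are outside our classification. For the step neighborhood $\Lambda_{ij}=\mathbf 1\{|i-j|\le1\}$ on three units, the second mechanism can be checked by hand. On the data $\{-4,-1,1,4\}$, the weights alternate between $(-\frac43,0,\frac43)$ and $(-\frac52,0,\frac52)$.

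## 5 Complexity of Termination

For a fixed rational matrix $\Lambda$, let $\mathrm{Term}(\Lambda)$ be the following problem. The input is a list of points in $\mathbb Q^d$, with repetitions allowed and each of mass one, together with a rational initial configuration. The dimension is part of the input. The question is whether the run terminates.

**Theorem 2 (Complexity dichotomy).** *Suppose Assumption 1 holds and $\Lambda$ is rational. If $\Lambda$ is flat, every instance of $\mathrm{Term}(\Lambda)$ is positive. Otherwise, $\mathrm{Term}(\Lambda)$ is PSPACE-complete, and hardness holds for runs that visit only strict configurations. In the nonflat case there are also $c>0$ and, for arbitrarily large $n$, lists of $n$ points with a strict cycle of period at least $2^{n^c}$.*

The theorem applies, for example, to three units with $\Lambda_{ij}=2^{-(i-j)^2}$. The computation is stored in the winners of the training points, which is why the network need not grow. The dimension does have to grow: when $N$ and $d$ are both fixed, there are only polynomially many Voronoi partitions (Inaba et al., 1994), and direct simulation decides termination.

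## 6 Proof of Theorem 2

Only the nonflat case remains. For membership in PSPACE, store the current assignment and simulate $N^n+1$ passes in exact arithmetic, where $n$ is the number of points. The hardness proof has four steps, treated in the subsections below.

1. Arrange a circuit as a ring of layers.
2. Choose boundary points that implement a clock, the gates and a stop bit.
3. Verify that the network iterates the circuit and stops exactly when it accepts.
4. Convert the network into a list of polynomial length.

We fix a rational scalar training set given by Lemmas 2 and 3, together with $\tau$ and $\beta_\pm$ from (3.8). All constants below depend only on these choices.

### 6.1 A Ring of Gates

We reduce from the following problem. Given a Boolean circuit $F:\{0,1\}^k\to\{0,1\}^k$ and a string $v$, decide whether some iterate $F^i(v)$ with $i\ge1$ has first bit one. It is PSPACE-hard, since $F$ can compute one step of a space-bounded Turing machine and record acceptance in the first bit.

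Rewrite the circuit with OR and NOR gates, using one-input OR gates as copies. Arrange it in $T=2K+2$ layers indexed modulo $T$, where $K$ is sufficiently large and polynomially bounded. Each gate reads only the preceding layer. If layer 0 holds $v$, one trip around the ring places $F(v)$ there. We include a gate $\mathrm o$ in layer $K-1$ that computes the first bit of $F(v)$ and feeds no other gate.

Add a *stop bit* $\mathrm s$, and call the gates and $\mathrm s$ the *light bits*. Let $\omega_a=1$ for an OR gate and $\omega_a=-1$ for a NOR gate. Define a symmetric matrix $S$ on the light bits by setting $S_{aa'}=S_{a'a}=\omega_a$ when $a'$ is an input of $a$, and $S_{\mathrm{so}}=S_{\mathrm{os}}=1$. All other entries are zero. From now on, $n$ denotes the number of light bits plus $K+1$.

### 6.2 Choosing the Boundary Points

Write $M_{ab}=M(\xi_a,\xi_b)$, and let $e_*,e_0,\dots,e_K$ be coordinate vectors in the space of heights.

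**The clock.** Put the relay on boundary 1 at height $\tau e_*+\rho e_0$. Put counter bit $b$ on boundary 2 at height $e_*+e_b/2$. Set $\beta=A_{22}+B_{22}$. The counter bits have mass one, and the relay has mass $m_0=2\beta/\beta_-$. For large $K$, we can choose a multiple $\rho\ge1$ of $1/K$ such that
$$
H:=m_0\big(A_{11}+B_{11}(\tau^2+\rho^2)\big)/\beta_+\in[K-\tfrac34,\,K-\tfrac14].
$$
Number the states in (4.2) as *phases* $0,\dots,T-1$, where count $\nu$ means that the first $\nu$ counter bits are on. Let $D_t$ be the Hamming distance from the clock bits to their values in phase $t$. This is an affine function of those bits, with coefficients $\pm1$.

**The light bits.** Put every light bit on boundary 1 with mass $\delta$. The numbers $R$ and $\delta$ will be chosen below, subject to $R\delta\le1$. If the height of light bit $a$ has coordinate $z_{ab}$ along $e_b$ and zero along $e_*$, then
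$$
M_{a0}=A_{11}+B_{11}\rho z_{a0},\qquad M_{ab}=A_{12}+B_{12}z_{ab}/2\quad(1\le b\le K).
$$
Since $B_{11}$ and $B_{12}$ are nonzero, these entries can be prescribed freely. For a gate $a$ in layer $t+1$, make $M_{ab}m_b$ equal to the coefficient of $\sigma_b$ in $-\delta RD_t$, for $0\le b\le K$. For the stop bit, set $M_{\mathrm s0}=-1$ and $M_{\mathrm sb}=0$ for $1\le b\le K$. All the coordinates $z_{ab}$ are $O(1)$.

Next, introduce one new coordinate for each pair $a\ne a'$ of light bits. Give one member of the pair the value 1 there, and choose the value of the other so that $M_{aa'}=S_{aa'}$. All remaining points have value zero in this coordinate. The chosen values are $O(n)$. Finally, give each light bit a private coordinate of constant size to ensure $M_{aa}\ge1$. We then have
$$
1\le M_{aa}\le L
$$
for an integer $L=O(n^3)$ that does not depend on $R$ or $\delta$. Set $R=L+n+1$ and $\delta=1/(CnR)$, where $C$ is a large integer constant.

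With suitable thresholds, the fields are
$$
\begin{aligned}
f_b&=\beta\big(\nu-2r-b+\tfrac32\big)+\tfrac14B_{22}\sigma_b+O(n\delta), &&1\le b\le K,\\
f_0&=\beta_+(\nu+Hr-K)+\delta\big(\tfrac12-\sigma_{\mathrm s}\big)+O(nR\delta^2),\\
f_a&=\delta\Big(M_{aa}\sigma_a+\sum_{a'}S_{aa'}\sigma_{a'}-\tfrac12\omega_a-RD_t\Big), &&a\text{ in layer }t+1,\\
f_{\mathrm s}&=\delta\big(M_{\mathrm{ss}}\sigma_{\mathrm s}+\sigma_{\mathrm o}-\tfrac12\big)-m_0r .
\end{aligned} \tag{6.1}
$$
The first error term uses $M_{ba}=A_{21}+B_{21}z_{ab}/2=O(1)$. The second uses $M_{0a}=M_{a0}=\pm\delta R/m_0$ for gates, where the symmetry holds because both points lie on boundary 1. Take $C$ so large that these errors are at most $\beta/8$ and $\delta/4$, respectively, and that $\delta\le\min(\beta,\beta_+)/8$.

### 6.3 Running the Network

Start in phase 0, with $v$ in layer 0 and all other light bits off. We claim that, until $\mathrm s$ turns on, the clock follows (4.2), and in phase $t$ layer $t$ holds its correct values while all other gates are off.

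Since $0<B_{22}\le\beta$, the counter fields have the signs they had in (4.1), and magnitude at least $\beta/8$. In phase $K$, with $\mathrm s$ off, the relay field is at least $\delta/4$. In every other phase its first term has magnitude at least $\beta_+/4$ and the sign required by (4.2). Thus the clock advances.

In phase $t$, a gate outside layer $t+1$ has field at most $\delta(L+n+\frac12-R)=-\delta/2$. A gate $a$ in layer $t+1$ is currently off, as are the gates it feeds. Its field is
$$
\delta\,\omega_a\big(\#\{\text{inputs of }a\text{ that are on}\}-\tfrac12\big),
$$
so it takes the correct value. This proves the claim.

The stop bit stays off unless $\mathrm o$ is on, which can occur only in phase $K-1$. If no iterate of $F$ accepts, the clock therefore runs forever.

If an iterate accepts, the network enters phase $K$ with $\mathrm s$ on. Then $f_0\le-\delta/4$ and $f_{\mathrm s}\ge\delta/2$, so the clock stays in phase $K$ and $\mathrm s$ stays on. After one more step, every gate outside layer $K+1$ is permanently off. A gate in layer $K+1$ then has field $\delta(M_{aa}\sigma_a-\omega_a/2)$. OR gates keep their values and NOR gates turn on, so the network reaches a fixed point.

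In both cases, every field along the orbit has magnitude at least $\delta/4$.

### 6.4 Size of the Training Set

All heights, masses and thresholds are rational, computable in polynomial time, and polynomially bounded. The same holds for the numbers $\ell_a$ in Lemma 1. By (3.4), the weights move by at most $n^{O(1)}\varepsilon$, and the error in (3.3) is at most $n^{O(1)}\varepsilon^2$. The squared-distance gaps that keep the old winners and exclude third units are positive constants, since they do not depend on the heights.

Lemma 1 therefore reproduces the orbit with $1/\varepsilon$ a polynomially bounded integer. The masses are fixed rationals and the numbers $\varepsilon m_0$, $\varepsilon$ and $\varepsilon\delta$. Clearing denominators gives a list of polynomial length. Its run from $w[\sigma^0]$ terminates exactly when some iterate accepts.

Finally, let $F$ keep its first bit at zero and increment the other $k-1$ bits modulo $2^{k-1}$. The resulting list has length polynomial in $k$ and a strict cycle of period $T2^{k-1}$. This completes the proof. ∎

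## 7 Training Sets Without Strict Fixed Points

The preceding results concern particular runs, and leave open whether another initialization would succeed. One degenerate fixed point always exists under lowest-index tie-breaking, namely the one with all weights at the mean of the data. We show that fixed points with coinciding units can be the only ones.

**Theorem 3 (Failure from every initialization).** *Suppose Assumption 1 holds and $\Lambda$ is not flat. There is a planar training set with integer masses such that:*

*(i) under any tie-breaking rule, every fixed point has a winning unit whose weight coincides with that of another unit;*

*(ii) if ties are broken independently and uniformly at random in each pass, then from every initialization the weights almost surely do not converge.*

Part (i) concerns the fixed-point equation itself, so it also applies to damped or incremental schemes with the same fixed points. The proof is given in Appendix A. It removes fixed points one at a time with the oscillator (4.1). The main difficulty is to ensure that removing one does not split another into several.

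## References

Arthur, D. and Vassilvitskii, S. (2006). How slow is the $k$-means method? *Symposium on Computational Geometry*.

Benaïm, M., Fort, J.-C., and Pagès, G. (1998). Convergence of the one-dimensional Kohonen algorithm. *Advances in Applied Probability*, 30.

Cheng, Y. (1997). Convergence and ordering of Kohonen's batch map. *Neural Computation*, 9(8):1667–1676.

Cottrell, M., Fort, J.-C., and Pagès, G. (1998). Theoretical aspects of the SOM algorithm. *Neurocomputing*, 21. arXiv:0704.1696.

DBGSOM. Algorithm: Design premises. Software documentation, dbgsom.readthedocs.io/algorithm.html.

Erwin, E., Obermayer, K., and Schulten, K. (1992). Self-organizing maps: Ordering, convergence properties and energy functions. *Biological Cybernetics*, 67.

Fort, J.-C., Letrémy, P., and Cottrell, M. (2002). Advantages and drawbacks of the batch Kohonen algorithm. *European Symposium on Artificial Neural Networks*.

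Goles, E. and Olivos, J. (1980). Periodic behaviour of generalized threshold functions. *Discrete Mathematics*, 30.

Heskes, T. and Kappen, B. (1993). Error potentials for self-organization. *IEEE International Conference on Neural Networks*.

Inaba, M., Katoh, N., and Imai, H. (1994). Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *Symposium on Computational Geometry*.

Kohonen, T. (1982). Self-organized formation of topologically correct feature maps. *Biological Cybernetics*, 43.

Kohonen, T. (2013). Essentials of the self-organizing map. *Neural Networks*, 37.

Kohonen, T. (2014). *MATLAB Implementations and Applications of the Self-Organizing Map*. Unigrafia.

Orponen, P. (1996). The computational power of discrete Hopfield nets with hidden units. *Neural Computation*, 8.

Roughgarden, T. and Wang, J. R. (2016). The complexity of the $k$-means method. *European Symposium on Algorithms*.

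Rynkiewicz, J. (2006). Self-organizing map algorithm and distortion measure. *Neural Networks*, 19. arXiv:0802.3150.

Selim, S. Z. and Ismail, M. A. (1984). K-means-type algorithms: A generalized convergence theorem and characterization of local optimality. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 6.

Vattani, A. (2011). $k$-means requires exponentially many iterations even in the plane. *Discrete & Computational Geometry*, 45.

## Appendix A Proof of Theorem 3

Call an assignment $\alpha$ of a planar training set *stationary* if:

- **(S1)** each $x_a$ has $\alpha(a)$ among its nearest units at $w(\alpha)$;
- **(S2)** for $j\ne k$, the weight $w_k(\alpha)$ is not in the interior of the convex hull of the points assigned to $j$.

We construct a training set with no stationary assignment.

A *small modification* perturbs the existing points and masses, and may add points of small total mass in a fixed bounded region. A violation of (S1) or (S2) is an open condition, and there are finitely many assignments. Hence, after a sufficiently small modification, every stationary assignment extends a stationary assignment of the old set and has nearly the same $w_i$ and $c_i$. Each modification below is taken small enough for this to hold and for previously established open conditions to persist.

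### A.1 Making All Stationary Assignments Regular

Call a stationary assignment *regular* if its configuration is strict, has distinct weights, and admits a frustrated pair.

**Lemma 4.** *There is a planar training set all of whose stationary assignments are regular.*

*Proof.* We first use training sets on the two lines $\mathbb R\times\{\pm1\}$, with at least one point on each. Every weight then has height in $(-1,1)$. Write $\bar x$ for the first coordinate of $x$. Call $\alpha$ *horizontally stationary* if it satisfies (S2), and satisfies (S1) for the distances $|\bar x_a-\bar w_i|$. The statement about small modifications applies to this notion too.

For each assignment, $\bar w_i$ is a linear form in the variables $\bar x_a$, with positive coefficients $m_a\Lambda_{i\alpha(a)}/c_i$. If $\alpha$ uses two units $j\ne k$, the ratio $\Lambda_{j\alpha(a)}/\Lambda_{k\alpha(a)}$ is not constant, so $\bar w_j-\bar w_k$ is a nonzero form. Each $2\bar x_a-\bar w_j-\bar w_k$ is also nonzero, because there are at least two points. Call the training set *generic* if none of these finitely many forms vanishes. A small modification achieves this.

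Suppose the set is generic and every horizontally stationary assignment uses at least $s<N$ units. For each such $\alpha$ using exactly $s$ units, choose an unused unit $k$. Add the four points $(\bar w_k(\alpha)\pm r,\pm1)$ with small masses, where $r>0$ is less than half of every nonzero gap between the $\bar w_i(\alpha)$.

A horizontally stationary extension of $\alpha$ must send these four points to units $i$ with $\bar w_i(\alpha)=\bar w_k(\alpha)$. By genericity, $\alpha$ uses at most one such unit. If the extension used no new unit, all four points would go to that unit. Their convex hull contains the weight of $k$ in its interior, contradicting (S2). Thus every horizontally stationary assignment now uses at least $s+1$ units. Restore genericity and repeat, starting from $s=1$.

At the end, each horizontally stationary assignment projects to a full strict fixed point on the line. Apply Lemma 3 to each in turn. By (3.8), each projected configuration then has a frustrated pair in the plane.

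Finally, replace the heights $\pm1$ by $\pm\eta$. This leaves (S2), $c_i$ and $\bar w_i$ unchanged. For small $\eta>0$, every stationary assignment is horizontally stationary, and its configuration is strict with distinct weights. Its frustrated pair persists, since boundary points can follow a small motion of the weights and $M$ is continuous. ∎

Suppose all stationary assignments are regular. Call a point *free* if it lies on no bisector of two weights of any one of them. After free points of small mass are added, each stationary assignment has at most one stationary extension, and that extension is regular.

### A.2 Separating the Bisectors

Call $\alpha'$ a *copy* of $\alpha$ if $\alpha'=\pi\circ\alpha$ for a permutation $\pi$ with $\Lambda_{\pi(i)\pi(j)}=\Lambda_{ij}$ for all $i,j$. Such a relabeling preserves stationarity.

**Lemma 5.** *Suppose all stationary assignments are regular. By adding finitely many free points of small mass, we can ensure that any two stationary assignments sharing a bisector are copies of each other.*

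*Proof.* Suppose the bisector of $w_j,w_k$ for $\alpha$ equals that of $w'_{j'},w'_{k'}$ for $\alpha'$. Choose orthonormal coordinates and the order of the pairs so that
$$
w_j=(r,u),\quad w_k=(-r,u),\quad w'_{j'}=(r',u'),\quad w'_{k'}=(-r',u'),\qquad r,r'>0 .
$$
For a free point $x=(x_1,x_2)$ with nearest unit $i(x)$ at $w$, put $U(x)=\Lambda_{j,i(x)}/c_j$ and $V(x)=\Lambda_{k,i(x)}/c_k$. After mass $\varepsilon$ is added at $x$, the expansion (3.4) shows that the signed distance from $(0,v)$ to the new bisector is $\varepsilon\psi/2+O(\varepsilon^2)$, where
$$
\psi(x,v)=-(U+V)x_1+\frac{U-V}{r}\big[r^2+(v-u)(x_2-u)\big].
$$
Define $\psi'$ in the same way for $\alpha'$. If $\psi(x,v)\ne\psi'(x,v)$ for some free $x$ and some $v$, a small mass at $x$ separates these bisectors and creates no new coincidence. After finitely many such additions, $\psi=\psi'$ for every remaining coincidence.

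Consider one that remains. The functions $U,V,U',V'$ are locally constant on the open dense set of free points. Comparing the coefficients of $x_1$ and $vx_2$ gives
$$
U+V=U'+V',\qquad (U-V)/r=(U'-V')/r'.
$$
The ratio $U/V$ takes different values on the cells of $j$ and $k$, so $U\ne V$ on some open set. There the bracketed polynomials in $\psi$ and $\psi'$ agree, which gives $u=u'$ and $r=r'$. It follows that $U=U'$ and $V=V'$ at all free points.

Now $U$ attains its maximum $1/c_j$ exactly on the cell of $j$. Therefore $w_j=w'_{j'}$, the two units have the same cell, and
$$
\Lambda_{j,i(x)}=\Lambda_{j',i'(x)}\quad\text{for all free }x, \tag{A.1}
$$
where $i'(x)$ is the nearest unit at $w'$. Say that $j$ is *matched* to $j'$ when these three statements hold.

If $j$ is matched and its cell shares an edge with the cell of $l$, that edge also lies on the bisector of $w'_{j'}$ and some $w'_{l'}$. The preceding argument then matches $l$ to $l'$. The edge-adjacency graph of the cells is connected, so all units are matched. Since the weights are distinct, $j\mapsto j'$ is a permutation. Evaluating (A.1) on the cell of $l$ gives $\Lambda_{jl}=\Lambda_{j'l'}$. Both configurations are strict, so $\alpha'$ is a copy of $\alpha$. ∎

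### A.3 Removing the Stationary Assignments

Start from Lemma 4 and apply Lemma 5. If a stationary assignment $\alpha$ remains, take a frustrated pair $(\xi,\xi')$ for it. Slide these points slightly along their cell edges so that they avoid all bisectors of the stationary assignments that are not copies of $\alpha$. This is possible by Lemma 5, and it preserves frustration.

Use Lemma 1 to add the oscillator (4.1), with $K>H+1$. In every state, some bit strictly disagrees with the sign of its field:

- if $r=0$ and $\nu<K$, or if $r=1$ and $\nu>0$, a counter bit disagrees;
- if $(\nu,r)=(K,0)$ or $(0,1)$, the relay disagrees.

For small $\varepsilon$, a stationary extension of $\alpha$ would have to send each new point to one of its two boundary units. By (3.3), every such extension violates (S1). Hence neither $\alpha$ nor any of its copies has a stationary extension.

Every other stationary assignment has at most one stationary extension, again regular, because the new points stay away from its bisectors. The number of stationary assignments has therefore decreased. Alternating Lemma 5 with this step removes them all. A last small modification makes the masses rational, and scaling makes them integers.

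### A.4 Completion of the Proof

Let $w=w(\alpha)$ be a fixed point under any tie-breaking rule. Then (S1) holds, so (S2) fails: some $w_k$ lies in the interior of the convex hull of the points assigned to a unit $j\ne k$. Every point of this hull is at least as close to $w_j$ as to $w_k$. Applying this to $w_k$ itself gives $w_k=w_j$, which proves (i).

The hull has nonempty interior, so $j$ wins a point $x_a\ne w_j$. Reassigning this point to $k$ is another valid choice of winners. It changes $\sum_bm_b\Lambda_{j\alpha(b)}(x_b-w_j)$ from zero to $m_a(\Lambda_{jk}-1)(x_a-w_j)\ne0$, and hence moves unit $j$.

Thus, at every configuration, some valid choice of winners changes the weights. With $n$ training points, random tie-breaking makes such a choice with conditional probability at least $N^{-n}$ in each pass. The weights therefore change infinitely often almost surely. Since they take only finitely many values, they do not converge. This proves (ii). ∎
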